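\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\caL}{\mathcal{L}}

\title{Arbitrarily tight universal bounds for multinomial tail probabilities in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the $d$ coordinates of $Y$ be independent, each a sum of independent Bernoulli and Poisson variables, and let $K$ be any convex set. We recover $\Pr\{Y\in K\}$ with relative error $2^{-\ell}$ from $O(\ell+d)$ consecutive probabilities of each coordinate around at most $2^d$ points of $K$. The order in $\ell$ is optimal. For polyhedra with integer normals we also give a closed formula that is accurate within a factor depending only on the normals.

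For a multinomial vector $X$ and a fixed integer matrix $A$, we deduce upper and lower bounds for $\Pr\{AX\le k\}$ that differ by a factor of at most $1+2^{-\ell}$ for all sample sizes, cell probabilities, and thresholds. They take a number of real operations (including roots of polynomials of bounded degree) that is polynomial in $\ell$ alone, and they are asymptotically tight for almost every limiting threshold. If only the number of cells is fixed, the same accuracy is reached in time polynomial in $\ell$ and the binary length of the input. This gives an extension to the multinomial distribution requested by Zhu, Li, and Hayashi. We also prove their conjecture on the binomial tail.
\end{abstract}

\tableofcontents

\section{Introduction}

Error probabilities in hypothesis testing, coding, and sampling are tail probabilities, and a finite-length analysis needs more than their exponential decay rate. Over a finite alphabet the underlying law is multinomial. Let $X=(X_1,\dots,X_d)$ count the outcomes of $n$ independent trials with positive cell probabilities $p=(p_1,\dots,p_d)$. For an integer $r\times d$ matrix $A$ and $k\in\bbZ^r$, the associated tail probability is
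\begin{equation}\label{eq:M}
M_{n,k}(p):=\Pr\{AX\le k\}=\sum_{\substack{x\in\bbN_0^d,\ Ax\le k\\ x_1+\dots+x_d=n}} n!\prod_{i=1}^d\frac{p_i^{x_i}}{x_i!}.
\end{equation}
A single row gives the tail of a sum of $n$ independent and identically distributed integer scores, and $A=(1,0)$ gives the binomial tail. The method of types \cite{Csis} places $M_{n,k}(p)$ between its largest term and $(n+1)^d$ times that term. The gap between these two estimates is unbounded.

Zhu, Li, and Hayashi \cite{ZLH} proposed three requirements for a lower bound and an upper bound on a tail probability.
\begin{description}
\item[(C1)] The number of operations needed to evaluate them does not depend on the parameters.
\item[(C2)] Their ratio is bounded over the whole parameter range.
\item[(C3)] Their ratio tends to $1$ in the regime of large deviation.
\end{description}
For the binomial distribution they met all three, with ratio below $89/44$, by estimating the tail divided by its largest term. They left two problems. One is the extension to other distributions, the multinomial in particular. The other is a conjecture on the monotonicity and the exact accuracy of their lower bound.

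The other estimates that we know do not meet these requirements for Eq.~\eqref{eq:M}. The inequalities in Refs.~\cite{McKay,ZS,Harr} concern particular univariate families. The asymptotic formulas in Refs.~\cite{BR,Ney,Iltis} fix $p$ and the region, and the explicit error terms in Ref.~\cite{FGL} require a deviation that is at most a fraction of the variance. Expansions are available for rectangular probabilities \cite{Levin} and for point probabilities near the mode \cite{Elez}. Exact methods such as that of Ref.~\cite{Resin} have a cost that grows like a power of $n$. The obstacle is uniformity. Some cells may be almost empty while others are almost Gaussian, and for extreme $p$ one lattice point near the boundary can outweigh all the others.

We approach the problem through a statement about general convex sets and general sums of Bernoulli variables. It says that the probability of a convex set is determined, to high relative accuracy, by a small number of point probabilities. That number does not depend on the variances, although the number of terms that matter in the sum grows without bound. For multinomial tails with a fixed matrix $A$ this leads to (C1), to (C2) with any prescribed constant larger than $1$, and, after combination with the classical asymptotic formula, to (C3) at all nondegenerate thresholds. The closest earlier statement of this kind is that $O(\ell)$ moments determine a sum of Bernoulli variables within $2^{-\ell}$ in total variation \cite{Roos,DP}. That error is additive, so it says nothing about small tails. Ref.~\cite{Pitman} surveys the classical inequalities for such sums.

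Section~\ref{sec:summary} states the results. Section~\ref{sec:point} studies point probabilities. Section~\ref{sec:convex} treats convex sets and polyhedra, and Section~\ref{sec:multi} treats the multinomial distribution. Section~\ref{sec:conj} proves the conjecture of Ref.~\cite{ZLH}, and Section~\ref{sec:conclusion} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Summary of results}\label{sec:summary}

\subsection{Evaluation of the probability of a convex set}

By a \emph{Bernoulli sum} we mean a sum of finitely many independent Bernoulli and Poisson variables with arbitrary parameters. Every law whose generating polynomial has only real zeros is of this form. The probability function $w$ of a Bernoulli sum is supported on an interval of integers. On that interval we define the \emph{local variance}
\begin{equation}\label{eq:v}
v(j):=\frac{w(j-1)w(j+1)}{w(j)^2-w(j-1)w(j+1)}.
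\end{equation}
By Newton's inequalities, $w$ is strictly log-concave and $0\le v(j)\le j$. A Poisson law has $v(j)=j$, and a binomial law with $N$ trials has $v(j)=j(N-j)/(N+1)$.

Let $\tau$ be a positive integer and $w(j)>0$. Put $z=w(j+1)/w(j)$, or $z=1$ if this ratio vanishes, and define
\begin{equation}\label{eq:what}
T(j):=\sqrt{\tau v(j)}+\tau,\qquad \hat w(j;u):=w(j)\,z^uP(u).
\end{equation}
Here $P$ is the polynomial of degree at most $200\tau$ for which $\hat w(j;u)=w(j+u)$ at all integers $|u|\le100\tau$. Both $T(j)$ and $\hat w(j;\cdot)$ depend only on these $200\tau+1$ probabilities.

Now let $Y=(Y_1,\dots,Y_d)$ have independent coordinates that are Bernoulli sums. A subscript $i$ on $w,v,T,\hat w$ refers to $Y_i$. Write
\[
b(x):=\Pr\{Y=x\}=\prod_{i=1}^d w_i(x_i),\qquad B(K):=\Pr\{Y\in K\}.
\]
A \emph{parity class} is a coset of $2\bbZ^d$ in $\bbZ^d$. Consider the classes that meet $K$ in a point of positive probability. From each of them choose one point of $K$ whose probability is at least a quarter of the largest among the points of $K$ in that class. We call the chosen points a set of \emph{anchors}. There are at most $2^d$ of them.

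\begin{theorem}\label{thm:local}
Suppose $Y_1,\dots,Y_d$ are independent Bernoulli sums, $K\subset\bbR^d$ is convex, $\caA$ is a set of anchors, $\ell\in\bbN$, and $\tau=6(\ell+d+2)$. Define
\begin{equation}\label{eq:Bhat}
\hat B(K):=\sum_{x\in\caA}\ \sum_{\substack{u\in2\bbZ^d,\ x+u\in K\\ |u_i|\le T_i(x_i)\ \forall i}}\ \prod_{i=1}^d\hat w_i(x_i;u_i).
\end{equation}
Then $|\hat B(K)-B(K)|\le2^{-\ell}B(K)$.
\end{theorem}

No constant here depends on the laws or on $K$, and $B(K)$ may be arbitrarily small. We have not tried to optimize the numerical constants. Each summand in Eq.~\eqref{eq:Bhat} is an exponential times a polynomial, which is what makes the sum easy to evaluate over a polyhedron. The window length has the optimal order in $\ell$, already for a half-line.

\begin{proposition}\label{pro:opt}
For each $m\in\bbN$ there are two Bernoulli sums and a half-line $K$ with a common set of anchors such that the two laws agree within distance $m$ of every anchor, while the two values of $B(K)$ differ by $2^{-4m-8}$.
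\end{proposition}

Hence relative error $2^{-\ell}$ requires windows of radius at least $(\ell-9)/4$.

\subsection{Evaluation of the ratio $B(K)/b(x)$ for a polyhedron}

Let $K=\{y:Ay\le k\}$. Consider the linear forms $u_1,\dots,u_d$ and $(Au)_1,\dots,(Au)_r$. Two vectors are \emph{compatible} if none of these forms is positive on one and negative on the other. A \emph{circuit} is a primitive integer vector on which $d-1$ linearly independent forms from the list vanish. A \emph{frame} is a set $G$ of $d$ linearly independent and pairwise compatible circuits. There are finitely many circuits and frames, and they depend only on $A$.

For $b(x)>0$ and $g\in\bbZ^d\setminus\{0\}$, put $\rho_j=b(x+jg)/b(x+(j-1)g)$ for $j\ge1$, with $0/0=0$. When $\rho_1\le1$, define
\begin{equation}\label{eq:L}
L_g:=\frac{2}{\alpha-\beta+\sqrt{(\alpha-\beta)^2+4\beta}},\qquad \alpha=1-\rho_1,\quad\beta=\rho_1-\rho_2.
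\end{equation}
This is the unique solution in $[1,\infty)$ of $\alpha L+\beta L(L-1)=1$. For a most likely point $x$ of $K$, let $t_g=\sup\{j\in\bbN_0:x+jg\in K\}$. Set $\Lambda_g=1$ if $t_g=0$. Otherwise $\rho_1\le 1$, and we set $\Lambda_g=\min\{t_g+1,L_g\}$.

\begin{theorem}\label{thm:ratio}
Suppose $Y_1,\dots,Y_d$ are independent Bernoulli sums, $A$ and $k$ have integer entries, $K=\{y:Ay\le k\}$, $B(K)>0$, and $x$ is a most likely point of $K$. Then
\begin{equation}\label{eq:ratio}
(2d)^{-d}\max_G\prod_{g\in G}\Lambda_g\ \le\ \frac{B(K)}{b(x)}\ \le\ 2^d\sum_G|\det G|\prod_{g\in G}\Lambda_g,
\end{equation}
where $G$ runs over all frames.
\end{theorem}

The two sides differ by a factor of at most $(4d)^d\sum_G|\det G|$. In one dimension the proof gives more:
\begin{equation}\label{eq:one}
L_{-1}\le\frac{\Pr\{Y\le k\}}{w(k)}\le2L_{-1}\qquad\text{if } w(k)>0\text{ and } w(k-1)\le w(k),
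\end{equation}
where $L_{-1}$ is computed at $x=k$ from the last three terms of the tail. Thus the factor $2$ obtained in Theorem~2.1 of Ref.~\cite{ZLH} for binomial laws is attainable for every Bernoulli sum.

\subsection{Evaluation of the multinomial tail probability $M_{n,k}(p)$}

We count each of the following as one \emph{operation}:
\begin{itemize}
\item an arithmetic operation or a comparison of real numbers;
\item an evaluation of $\exp$ or $\ln$;
\item the integer part of a number of size $O(n+\|k\|+\ell)$;
\item a real root of a polynomial whose degree is bounded in terms of $A$.
\end{itemize}
The last item takes the place of the square root in Ref.~\cite{ZLH}. An equation of this kind already determines the optimal parameter in the Chernoff bound.

Let $A_j$ be the $j$th row of $A$. We call a pair $(f,p)$ with $f\in\bbR^r$ \emph{regular} if there are a set $J$ of rows, possibly empty, and $z\in(0,1)^J$ with two properties. First, the rows $A_j$ with $j\in J$ and the row $(1,\dots,1)$ are linearly independent. Second, the probability vector $y$ with $y_i\propto p_i\prod_{j\in J}z_j^{A_{ji}}$ satisfies
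\begin{equation}\label{eq:regular}
A_jy=f_j\quad(j\in J),\qquad A_jy<f_j\quad(j\notin J).
\end{equation}
For a single nonconstant row $a$, this means that $f>\min_ia_i$ and $f\ne\sum_ia_ip_i$. For any $A$ and $p$, the pair is regular for almost every $f$ such that $\{Ay\le f\}$ contains a probability vector (Appendix~\ref{app:asym}).

\begin{theorem}\label{thm:multi}
Suppose $A$ is an integer matrix. Then there is a constant $C$, depending only on $A$, such that for each $\ell\in\bbN$ there are bounds $M^\downarrow_{n,k}(p)$ and $M^\uparrow_{n,k}(p)$ with the following properties.
\begin{enumerate}
\item They can be evaluated with at most $C\ell^C$ operations.
\item For all $n,k,p$,
\[
M^\downarrow_{n,k}(p)\le M_{n,k}(p)\le M^\uparrow_{n,k}(p)\le(1+2^{-\ell})M^\downarrow_{n,k}(p).
\]
\item If $(f,p)$ is regular, $n\to\infty$, and $k/n\to f$, then $M^\uparrow_{n,k}(p)/M^\downarrow_{n,k}(p)=1+O(n^{-1/2})$.
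\end{enumerate}
\end{theorem}

The proof of the first two properties also covers the multivariate hypergeometric distribution, including Fisher's noncentral version, and contingency tables of fixed format under the hypergeometric law with given margins. The next theorem allows the scores to vary and counts bit operations.

\begin{theorem}\label{thm:bit}
Suppose $d$ is fixed. Then there is a deterministic algorithm that, given $n$, $\ell$, a rational vector $p$, and integer $A$ and $k$, either reports correctly that $M_{n,k}(p)=0$ or computes $\ln M_{n,k}(p)$ within $2^{-\ell}$. Its running time is polynomial in $\ell$ and the binary length of $(n,p,A,k)$.
\end{theorem}

In particular, the sample size enters the running time only through $\log n$.

\subsection{The conjecture on the binomial tail}

Here and in Section~\ref{sec:conj}, $k$ and $p$ are scalars and $q=1-p$. As in Ref.~\cite{ZLH}, let
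\begin{gather*}
b_{n,k}(p)=\binom nkp^kq^{n-k},\qquad B_{n,k}(p)=\sum_{j=0}^kb_{n,j}(p),\\
L(n,k,p)=\frac{k+1-pn+\sqrt{(pn-k+1)^2+4qk}}{2}.
\end{gather*}
The following statement is Conjecture~1 of that paper.

\begin{theorem}\label{thm:conj}
Suppose $0\le k\le n$ are integers and $0<p<1$. Then the ratio
\[
\frac{B_{n,k}(p)}{b_{n,k}(p)L(n,k,p)}
\]
is nondecreasing in $k$ and nonincreasing in $n$ and $p$. It is smaller than $180451625/143327232$ if $k\le pn$, and smaller than $\sqrt{\pi/2}$ if $k\le pn-1$.
\end{theorem}

The new part is the monotonicity. Zhu, Li, and Hayashi showed that it implies the two numerical bounds, that both constants are optimal, and that their lower bound for $B_{n,k}(p)$ is then accurate within a factor of $1.26434$.

\section{Point probabilities of Bernoulli sums}\label{sec:point}

\subsection{Preliminary results}

The first lemma is equivalent to the cubic inequalities of Hillion and Johnson \cite{HJ}, and we claim no novelty for either of its forms. We include a short proof.

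\begin{lemma}\label{lem:convex}
Suppose $w$ is the law of a Bernoulli sum. Then the sequences $w(j-1)/w(j)$ and $w(j+1)/w(j)$ are convex on the support of $w$. In addition, $|v(j+1)-v(j)|\le1$ whenever $j$ and $j+1$ lie in the support.
\end{lemma}

\begin{proof}
First let $w$ be the law of a finite sum of Bernoulli variables with means $\theta_i$. Let $w^i$ be the law with the $i$th summand removed. Then
\[
w(j)=(1-\theta_i)w^i(j)+\theta_iw^i(j-1),\qquad jw(j)=\sum_i\theta_iw^i(j-1).
\]
Take $3\times3$ determinants whose rows are indexed by three consecutive values of $j$. Linearity in the middle column gives
\[
\det\bigl[w(j),\ jw(j),\ w(j-1)\bigr]=\sum_i\theta_i^2(1-\theta_i)\det\bigl[w^i(j),\ w^i(j-1),\ w^i(j-2)\bigr].
\]
The Toeplitz matrix of $w^i$ is a product of nonnegative bidiagonal matrices. Its minors are therefore nonnegative by the Cauchy--Binet formula, and so is the left side. Dividing row $j$ by $w(j)$ shows that $r_j=w(j-1)/w(j)$ has nonnegative second differences. Exchanging successes and failures gives the same conclusion for $w(j+1)/w(j)$. Poisson summands are obtained by passing to the limit.

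If $j-1,j,j+1$ lie in the support, then
\[
v(j)=\frac{r_j}{r_{j+1}-r_j}\le\frac{r_j}{r_j-r_{j-1}}=v(j-1)+1.
\]
If $j$ is the right endpoint of the support, then $v(j)=0$ and the inequality $v(j)\le v(j-1)+1$ is trivial. The other convex sequence yields $v(j)\le v(j+1)+1$ in the same way.
\end{proof}

\begin{lemma}\label{lem:mid}
Suppose $w$ is the law of a Bernoulli sum, $w(j)>0$, and $u$ is an even integer. Then $\sqrt{w(j)w(j+u)}\le w(j+u/2)$. If in addition $|u|>T(j)$, then
\[
\sqrt{w(j)w(j+u)}\le\rme^{-\tau/8}\,w(j+u/2).
\]
\end{lemma}

\begin{proof}
We may assume that $w(j+u)>0$. We treat $u=2s>0$, the case $u<0$ being symmetric. The second difference of $-\ln w$ at $i$ is $\ln(1+1/v(i))\ge1/(v(i)+1)$. By Lemma~\ref{lem:convex},
\[
\ln\frac{w(j+s)^2}{w(j)w(j+2s)}=\sum_{i=1}^{2s-1}\min\{i,2s-i\}\ln\Bigl(1+\frac1{v(j+i)}\Bigr)\ge\frac{s^2}{v(j)+2s}=\frac{u^2}{4(v(j)+u)}.
\]
If $u>T(j)$, then $u^2\ge u\sqrt{\tau v(j)}+\tau u\ge\tau(v(j)+u)$, so the right side is at least $\tau/4$.
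\end{proof}

\subsection{Sums along a line}

The lower bound in the next lemma adapts the treatment of the partial mean in Ref.~\cite{ZLH}. Convexity replaces the exact binomial identity used there.

\begin{lemma}\label{lem:line}
Suppose $b(x)>0$, $g\in\bbZ^d\setminus\{0\}$, and $b(x+g)\le b(x)$. Let $a_j=b(x+jg)/b(x)$, $R_t=\sum_{j=0}^ta_j$, and $R=R_\infty$. Then
\[
L_g\le R\le2L_g,\qquad \tfrac12\min\{t+1,L_g\}\le R_t\le2\min\{t+1,L_g\}.
\]
\end{lemma}

\begin{proof}
The ratio $\rho_j=a_j/a_{j-1}$ is a product of one-step ratios of the $w_i$, each taken along an arithmetic progression and extended by zero beyond the support. By Lemma~\ref{lem:convex}, each factor is nonnegative, nonincreasing, and convex in $j$. Its reciprocal is nondecreasing and convex as long as it is finite. Both sets of properties pass to products. It follows that $\rho_{j+1}\ge\rho_1-j\beta$ and, when $\rho_2>0$ and $a_{j+1}>0$, that $\rho_1/\rho_{j+1}\ge1+j\beta/\rho_2\ge1+j\beta$. Hence
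\begin{equation}\label{eq:steps}
a_{j+1}\ge(\rho_1-j\beta)a_j,\qquad \rho_1a_j\ge(1+j\beta)a_{j+1}\qquad(j\ge0).
\end{equation}

Log-concavity gives $a_{i+j}\le a_ia_j$, so $\sum_jja_j=\sum_{i\ge1}\sum_{j\ge0}a_{i+j}\le R(R-1)$. Summing the first inequality in Eq.~\eqref{eq:steps} now gives $\alpha R+\beta R(R-1)\ge1$, that is, $R\ge L_g$.

For the upper bound we may assume that $R>2$. Since $a_j\le1$, expanding the square shows that $(R-1)^2\le(R-1)+2\sum_jja_{j+1}$. Summing the second inequality in Eq.~\eqref{eq:steps} gives
\[
1\ge\alpha R+\frac\beta2(R-1)(R-2)\ge\alpha\,\frac R2+\beta\,\frac R2\Bigl(\frac R2-1\Bigr),
\]
so $R/2\le L_g$.

Finally, $R_t\le\min\{t+1,R\}$. For finite $t$ we also have $R-R_t\le a_{t+1}R\le R_tR/(t+1)$, which means that $1/R_t\le1/R+1/(t+1)$.
\end{proof}

The case $d=1$, $g=-1$ is Eq.~\eqref{eq:one}.

\subsection{Extrapolation from a window}

\begin{lemma}\label{lem:extra}
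Suppose $w$ is the law of a Bernoulli sum, $w(j)>0$, and $u$ is an integer with $|u|\le T(j)$. Then
\[
|\hat w(j;u)-w(j+u)|\le\rme^{-\tau}w(j+u).
\]
\end{lemma}

\begin{proof}
Write $v=v(j)$ and $T=T(j)$. There is no error for $|u|\le100\tau$, so assume that $100\tau<|u|\le T$. Then
\[
v>99^2\tau,\qquad T<\tfrac{100}{99}\sqrt{\tau v}<v/2.
\]
Let $h(i)=z^{-i}w(j+i)/w(j)$. This sequence is log-concave with $h(0)=h(1)=1$, so $h\le1$. The polynomial $P$ in Eq.~\eqref{eq:what} interpolates $h$ at the $N=200\tau+1$ integers $|i|\le100\tau$.

\textbf{Step 1:} A lower bound for $h(u)$. The local variance vanishes at any endpoint of the support. By Lemma~\ref{lem:convex}, the points $j+i$ with $|i|\le T$ therefore lie in the support and satisfy $v(j+i)\ge v/2$. The second differences of $\ln h$ at these points are at least $-2/v$. Thus
\begin{equation}\label{eq:hlow}
h(u)\ge\rme^{-u(u-1)/v}\ge\rme^{-2T^2/v}\ge\rme^{-3\tau}.
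\end{equation}

\textbf{Step 2:} An upper bound for the differences of $h$. Let $H=\sum_ih(i)$. Exponential tilting preserves the class of Bernoulli sums, so $h/H$ is the law of a shifted Bernoulli sum. Denote its variance by $\sigma^2$. Apply Lemma~\ref{lem:line} to this law with $g=1$. Here $\alpha=0$ and $\beta=1/(v(j+1)+1)\le1/v$, so $H\ge L_1\ge\sqrt v>2$.

Adding an independent uniform variable on $[0,1]$ produces a density bounded by $1/H$. Such a density has variance at least $H^2/12$. Hence $12\sigma^2+1\ge H^2$, and so $\sigma\ge H/4\ge\sqrt v/4$.

For $|t|\le\pi$ put $s=2|\sin(t/2)|\ge2|t|/\pi$. The characteristic function of a Bernoulli or Poisson variable with variance $\gamma$ has modulus at most $\rme^{-\gamma s^2/2}$. Also $s^N\rme^{-\sigma^2s^2/4}\le(\sqrt N/\sigma)^N$. Fourier inversion therefore bounds the $N$th forward difference of $h$ at every integer:
\[
|\Delta^Nh|\le\frac H{2\pi}\int_{-\pi}^{\pi}s^N\rme^{-\sigma^2s^2/2}\,dt\le\frac H\sigma\Bigl(\frac{\sqrt N}\sigma\Bigr)^N\le4\Bigl(4\sqrt{N/v}\Bigr)^N.
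\]

\textbf{Step 3:} The interpolation error. The sequence $h-P$ vanishes at $N$ consecutive integers, and $\Delta^N(h-P)=\Delta^Nh$. Summing $N$ times gives
\[
|h(u)-P(u)|\le\frac{\sup|\Delta^Nh|}{N!}\prod_{|i|\le100\tau}|u-i|\le\frac{T^N}{N!}\sup|\Delta^Nh|\le4\Bigl(\frac{4\rme T}{\sqrt{Nv}}\Bigr)^N.
\]
The number in the last parentheses is at most $400\rme/(99\sqrt{200})<0.8$. Since $4(0.8)^{200\tau}\le\rme^{-4\tau}$, the lemma follows from Eq.~\eqref{eq:hlow}.
\end{proof}

\section{Bounds for the probability of a convex set}\label{sec:convex}

\subsection{Proofs of Theorem~\ref{thm:local} and Proposition~\ref{pro:opt}}

We use the fact that two points of one parity class have an integer midpoint. The same observation lies behind Doignon's integer version of Helly's theorem \cite{Doig}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix an anchor $x$. Suppose $u\in2\bbZ^d$, $x+u\in K$, and $|u_i|>T_i(x_i)$ for some $i$. Since $b(x+u)\le4b(x)$, Lemma~\ref{lem:mid} applied in every coordinate gives
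\[
b(x+u)\le2\sqrt{b(x)b(x+u)}\le2\rme^{-\tau/8}\,b(x+u/2).
\]
The points $x+u/2$ are distinct integer points, and they lie in $K$ by convexity. Their probabilities therefore sum to at most $B(K)$. Adding over the anchors, we see that the points of $K$ omitted from Eq.~\eqref{eq:Bhat} have total probability at most
\[
2^{d+1}\rme^{-\tau/8}B(K)\le2^{-\ell-1}B(K).
\]
By Lemma~\ref{lem:extra}, each retained term differs from $b(x+u)$ by at most
\[
\bigl[(1+\rme^{-\tau})^d-1\bigr]b(x+u)\le2^{-\ell-1}b(x+u).
\]
The two errors add up to at most $2^{-\ell}B(K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:opt}]
Let $N=2m+4$. For $\delta\in\{0,1/2\}$ define
\[
F_\delta(z)=2^{1-2N}\Biggl[\sum_{j=0}^N\binom{2N}{2j}z^j+\delta(1-z^N)\Biggr].
\]
The coefficients are positive and $F_\delta(1)=1$. Moreover,
\[
2^{2N-1}\cos^{2N}\!\phi\;F_\delta(-\tan^2\phi)=\cos2N\phi+\delta\bigl(\cos^{2N}\!\phi-\sin^{2N}\!\phi\bigr).
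\]
The right side alternates in sign at $\phi=\pi i/(2N)$ for $i=0,\dots,N$. So $F_\delta$ has $N$ negative zeros and is the generating polynomial of a Bernoulli sum. Take $K=(-\infty,m+2]$. For both laws, $m+1$ and $m+2$ form a set of anchors. The laws agree on $\{1,\dots,2m+3\}$, and the values of $B(K)$ differ by $2^{-2N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}

The zero sets of the nonzero forms $u_i$ and $(Au)_j$ cut $\bbR^d$ into pointed cones whose extreme rays are spanned by circuits. Carath\'eodory's theorem then gives the following fact:
\begin{equation}\label{eq:frame}
\text{every }u\in\bbR^d\text{ equals }\sum_{g\in G}\lambda_gg\text{ for some frame $G$ and some }\lambda_g\ge0.
\end{equation}
Such decompositions, and inequality \eqref{eq:sub} below, are standard in separable convex integer optimization \cite{Graver,MSW}. We use them to estimate a sum.

For $u\in\bbZ^d$ let $W(u)=b(x+u)/b(x)$ if $x+u\in K$, and $W(u)=0$ otherwise. Then $W\le1$ and $B(K)/b(x)=\sum_uW(u)$. For a circuit $g$ put $S_g=\sum_{j\ge0}W(jg)$. If $t_g=0$, then $S_g=\Lambda_g=1$. Together with Lemma~\ref{lem:line}, this gives in all cases
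\begin{equation}\label{eq:Sg}
\Lambda_g/2\le S_g\le2\Lambda_g.
\end{equation}

The function $W$ is a product of $d+r$ log-concave sequences, each equal to $1$ at zero and each evaluated at one of the linear forms. Such a sequence $c$ satisfies $c(s+t)\le c(s)c(t)$ when $st\ge0$. Hence
\begin{equation}\label{eq:sub}
W(u+u')\le W(u)W(u')\quad\text{for compatible }u,u'\in\bbZ^d.
\end{equation}

An integer point in the cone of a frame $G$ can be written as $u_0+\sum_{g\in G}j_gg$. Here $j_g\in\bbN_0$, and $u_0$ is one of the $|\det G|$ integer points of the half-open parallelepiped spanned by $G$. Any two vectors of this cone are compatible. By Eq.~\eqref{eq:sub} and $W(u_0)\le1$, the sum of $W$ over the cone is at most $|\det G|\prod_{g\in G}S_g$. The upper bound in Eq.~\eqref{eq:ratio} follows from Eqs.~\eqref{eq:frame} and \eqref{eq:Sg}.

For the lower bound, interpolate each $\ln w_i$ linearly. This extends $\ln W$ to a concave function on $\bbR^d$ with values in $[-\infty,\infty)$. For any frame $G$ and $j_g\in\bbN_0$ we obtain
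\[
W\Bigl(\sum_{g\in G}j_gg\Bigr)\ge\prod_{g\in G}W(dj_gg)^{1/d}\ge\prod_{g\in G}W(dj_gg).
\]
The points on the left are distinct. Since $W(jg)$ is nonincreasing in $j\ge0$, we have $\sum_{j\ge0}W(djg)\ge S_g/d$. Thus $\sum_uW(u)\ge d^{-d}\prod_{g\in G}S_g$, and Eq.~\eqref{eq:Sg} completes the proof. \qed

\section{Bounds for the multinomial tail probabilities}\label{sec:multi}

\subsection{Bounds for a fixed matrix}

Three lemmas are needed to pass from Theorem~\ref{thm:local} to Theorem~\ref{thm:multi}. The first locates the anchors and is proved in Section~\ref{sec:anchors}. The other two are proved in the appendices. Throughout this subsection, $C$ denotes constants that depend only on the matrix.

\begin{lemma}\label{lem:anchor}
Suppose each $Y_i$ is a nondegenerate Poisson or binomial variable, and $K=\{y\ge0:Ay\le k\}\subset[0,n]^d$. Then a set of anchors can be found with at most $C$ operations.
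\end{lemma}

\begin{lemma}\label{lem:sum}
Suppose $A'$ is an integer matrix such that $A'u\le0$ only for $u=0$. Given an integer vector $s$, a vector $z\in(0,\infty)^d$, and a polynomial $P$ of degree at most $D\ge1$, the sum
\[
\sum_{u\in\bbZ^d,\ A'u\le s}z^uP(u),\qquad z^u=\prod_iz_i^{u_i},
\]
can be evaluated exactly with at most $CD^C$ operations. Integer parts are taken only of numbers of size $O(\|s\|+1)$.
\end{lemma}

The third lemma is a lattice formula of Bahadur--Rao type \cite{BR,Ney,Iltis} in which the dependence of the error on the parameters is recorded. Let $(k/n,p)$ be regular, with data $J,z,y$. Let $a_1,\dots,a_d$ be the columns of the submatrix $A_J$, and let $\Sigma$ be their covariance matrix under $y$. The differences $a_i-a_1$ generate a lattice $\caL$ of finite index $h$ in $\bbZ^J$. Define
\begin{gather*}
\mathcal J=\{j\in\bbN_0^J:k_J-j-na_1\in\caL\},\qquad
\Psi=\sum_{j\in\mathcal J}z^j=\frac{\sum_{j\in\mathcal J\cap[0,h)^J}z^j}{\prod_{i\in J}(1-z_i^h)},\\
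M^*=\frac{h\,\Psi\,\rme^{-nD(y\|p)}}{\sqrt{\det(2\pi n\Sigma)}},\qquad D(y\|p)=\sum_iy_i\ln\frac{y_i}{p_i}.
\end{gather*}
For empty $J$ we read $M^*=1$. Let $\kappa$ be the smallest of the numbers $y_i$, the numbers $1-z_j$ with $j\in J$, and the numbers $k_j/n-A_jy$ with $j\notin J$.

\begin{lemma}\label{lem:asym}
The regular pairs form an open semialgebraic set. On it, $J$ is locally constant, and $z$, $y$, and $\kappa$ are continuous semialgebraic functions. If $(k/n,p)$ is regular, then
\[
|M_{n,k}(p)-M^*|\le\eta M^*,\qquad\eta=C\kappa^{-d-3}n^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
First let $Y$ and $K$ be as in Lemma~\ref{lem:anchor}, and find a set of anchors. If it is empty, then $B(K)=0$. Otherwise consider an anchor $x$. The ratios $w_i(j)/w_i(j-1)$ are explicit rational functions of $j$ and the parameters. So $T_i(x_i)$ and the functions $\hat w_i(x_i;\cdot)/w_i(x_i)$ are obtained with $C\ell^C$ operations.

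After the substitution $u=2u'$, the inner sum of Eq.~\eqref{eq:Bhat} equals $b(x)$ times a sum covered by Lemma~\ref{lem:sum}. The matrix is fixed, the degree is $O(\ell)$, and $T_i(x_i)=O(n+\ell)$.

The factor $b(x)$ requires a bounded number of factorials. For $j\le\ell$ we compute $j!$ directly. For $j>\ell$ we use $\ell$ terms of Stirling's series for $\ln j!$. The error is bounded by the first omitted term, which is less than $\pi^{-2\ell}$. After increasing $\ell$ by a constant, Theorem~\ref{thm:local} gives bounds for $B(K)$ with ratio at most $1+2^{-\ell}$, at a cost of $C\ell^C$ operations.

Now take $Y_i$ Poisson with mean $np_i$. Then
\begin{equation}\label{eq:cond}
M_{n,k}(p)=\frac{\Pr\{AY\le k,\ \sum_iY_i=n\}}{\Pr\{\sum_iY_i=n\}}.
\end{equation}
Both probabilities are of the kind just treated, with two additional rows for the equality. This gives bounds $M_0^\downarrow$ and $M_0^\uparrow$ with the first two properties.

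We keep these bounds if $(k/n,p)$ is not regular. If it is regular, we put
\[
M^\downarrow_{n,k}(p)=\max\{M_0^\downarrow,(1-\eta)M^*\},\qquad M^\uparrow_{n,k}(p)=\min\{M_0^\uparrow,(1+\eta)M^*\}.
\]
Regularity is a semialgebraic condition, and a fixed semialgebraic function takes a bounded number of operations (Section~\ref{sec:anchors}). The set $\mathcal J\cap[0,h)^J$ depends only on the residues of $k_J$ and $n$ modulo $h$. So this modification costs at most $C$ further operations. By Lemma~\ref{lem:asym} it preserves the second property. If $k/n\to f$ with $(f,p)$ regular, then $\kappa$ has a positive limit and $\eta=O(n^{-1/2})$, which proves the third property.
\end{proof}

Binomial variables in Eq.~\eqref{eq:cond} give the central and noncentral multivariate hypergeometric laws. Conditioning a Poisson array on its row and column sums gives contingency tables. This justifies the remark after Theorem~\ref{thm:multi}.

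\subsection{Proof of Lemma~\ref{lem:anchor}}\label{sec:anchors}

We use a proximity argument of the type introduced in Refs.~\cite{CGST,HS}. The ratio $w_i(j)/w_i(j-1)$ equals $\mu_i/j$ in the Poisson case and $(N_i-j+1)\theta_i/[j(1-\theta_i)]$ in the binomial case. Denote this rational function by $\varrho_i(j)$, and choose $\phi_i$ with $\phi_i'(t)=\ln\varrho_i(t+1/2)$. Then $\phi_i$ is smooth and strictly concave on the convex hull $I_i$ of the support of $Y_i$. If $I_i$ is unbounded, then $\phi_i$ tends to $-\infty$ at infinity.

Let $K'=K\cap\prod_iI_i$. If $K'$ is empty, there are no anchors. Otherwise $\sum_i\phi_i(y_i)$ has a unique maximizer $y$ on $K'$. If $y'\in K'$ and $y'-y$ is decomposed as in Eq.~\eqref{eq:frame}, then compatibility shows that each $y+\lambda_gg$ and each $y'-\lambda_gg$ lies in $K'$. Hence $y$ is characterized within $K'$ by the condition
\begin{equation}\label{eq:optimal}
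\prod_i\varrho_i(y_i+1/2)^{g_i}\le1\quad\text{for each circuit $g$ with $y+\epsilon g\in K'$ for some }\epsilon>0.
\end{equation}
By the Tarski--Seidenberg theorem, $y$ is a semialgebraic function of the parameters. A fixed semialgebraic function can be evaluated with a bounded number of operations. Indeed, on each of finitely many semialgebraic pieces, each of its coordinates is a specified real root of a polynomial whose coefficients are polynomials in the parameters \cite{BPR}.

Let $x$ be a most likely point of $K'$ in some parity class, and decompose $x-y$ as in Eq.~\eqref{eq:frame}. Suppose $\lambda_g\ge2$ for some $g$. Then $y+g$ and $x-2g$ lie in $K'$, and $x_i-2g_i$ lies between $y_i$ and $x_i$. Since $\ln\varrho_i(j)=\phi_i'(j-1/2)$ and $\phi_i'$ is strictly decreasing,
\[
\ln w_i(x_i)-\ln w_i(x_i-2g_i)\le2g_i\phi_i'(y_i),
\]
with strict inequality when $g_i\ne0$. Summing over $i$ and using Eq.~\eqref{eq:optimal} gives $b(x)<b(x-2g)$. This contradicts the choice of $x$.

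Thus $\|x-y\|_\infty\le2d\max_g\|g\|_\infty$. It remains to compare the boundedly many integer points of $K'$ within this distance of $y$. The ratio of any two of their probabilities is a product of boundedly many values of the $\varrho_i$ and their reciprocals. \qed

\subsection{Proof of Theorem~\ref{thm:bit}}

We use two known results in fixed dimension.
\begin{enumerate}
\item[(i)] Consider a convex function with a given Lipschitz constant, whose values and subgradients can be computed to prescribed accuracy in polynomial time. In polynomial time one can decide whether a rational polytope contains an integer point and, if so, find an integer point that minimizes the function among them up to additive error $1$. See Ref.~\cite[Section~6.7]{GLS} and Ref.~\cite{OWW}.
\item[(ii)] The sum of a rational polynomial over the integer points of a rational polytope can be computed in time polynomial in the degree and the input length \cite{Barv,DHKW}.
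\end{enumerate}

Let $Y_i$ be Poisson with mean $np_i$, and let $K=\{y\ge0:\sum_iy_i=n,\ Ay\le k\}$. Interpolate each $-\ln w_i$ linearly on $[0,n]$ and continue it linearly outside. Apply (i) to the sum of these functions on each parity class. Since $\rme<4$, this gives a set of anchors or shows that $B(K)=0$.

Fix an anchor $x$ and take $\tau$ as in Theorem~\ref{thm:local}. We have
\[
b(x+u)=b(x)\,z^u\prod_ih_i(u_i),\qquad z_i=\frac{np_i}{x_i+1},\qquad h_i(u_i)=\frac{x_i!\,(x_i+1)^{u_i}}{(x_i+u_i)!}.
\]
The polynomials $P_i$ that interpolate the $h_i$ have rational coefficients of polynomial length. In order to apply (ii), we must replace $z^u$ by a polynomial.

On the range of summation in Eq.~\eqref{eq:Bhat} we have $(n+1)^{-100\tau}\le h_i(u_i)\le1$. The lower bound follows from the formula for $h_i$ when $|u_i|\le100\tau$, and from Eq.~\eqref{eq:hlow} otherwise. Put $Q=101d\tau\lceil\ln(n+1)\rceil$. Since $b(x+u)\le4b(x)$, we have $z^u\le\rme^Q$ on this range. The points with $z^u\le\rme^{1-Q}$ have total probability at most $(n+1)^d\rme^{1-Q}b(x)\le\rme^{-\tau}B(K)$.

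Choose a rational vector $\xi$ of polynomial length with $|\xi\cdot u-\ln z^u|\le\rme^{-\tau}$ for $\|u\|_\infty\le n$. Add the constraint $\xi\cdot u\ge-Q$, which removes only points of the kind just estimated. Replace $z^u$ by the Taylor polynomial of degree $10Q$ of $\exp(\xi\cdot u)$. As $|\xi\cdot u|\le Q+1$, this changes each term by a relative error $O(\rme^{-\tau})$.

By (ii) and the proof of Theorem~\ref{thm:local}, we obtain positive rational numbers $S_x$ in polynomial time such that
\[
\sum_{x\in\caA}b(x)S_x=\bigl(1+O(2^{-\ell})\bigr)B(K).
\]
Stirling's series gives $\ln b(x)$, and the logarithm of the denominator in Eq.~\eqref{eq:cond}, within $2^{-\ell}$ in polynomial time. The logarithm of a sum of at most $2^d$ positive terms is computed from their logarithms by factoring out the largest term. Increasing $\ell$ by a constant completes the proof. \qed

\section{Proof of the conjecture on the binomial tail}\label{sec:conj}

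Abbreviate $B=B_{n,k}(p)$, $b=b_{n,k}(p)$, and $L=L(n,k,p)$. Put $F=bL$, $m=n-k$, and $y=L-1\ge0$. We study $F/B$, the reciprocal of the ratio in Theorem~\ref{thm:conj}. The number $L$ is the larger root of
\[
Q(x)=x(x-1)-kqx+mp(x-1)=(x-L)(x+t),\qquad t=mp/L.
\]
The values $Q(0)$ and $Q(1)$ give the first two of the following identities, which imply the other two:
\begin{equation}\label{eq:ids}
mp=Lt,\qquad kq=y(1+t),\qquad np-k=t-y,\qquad(n+1)pq=(y+q)(t+p).
\end{equation}
For $m\ge1$ define
\[
E=\frac{y(y+q)}{t(y+1+t)}=\frac yt\Bigl(1+\frac{t+p}{y+q}\Bigr)^{-1}.
\]
The first lemma uses the monotone form of l'H\^opital's rule, which Pinelis \cite{Pin} applied to approximations of the Gaussian Mills ratio.

\begin{lemma}\label{lem:p}
Suppose $m\ge1$. Then $F/B\ge1-E$, and $F/B$ is nondecreasing in $p$.
\end{lemma}

\begin{proof}
Let primes denote derivatives in $p$. Implicit differentiation of $Q(L)=0$ and Eq.~\eqref{eq:ids} give
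\[
L'=-\frac{kL+my}{L+t}=-\frac{yL(t+p)}{pq(L+t)},\qquad b'=\frac{y-t}{pq}\,b,\qquad B'=-\frac{mb}q=-\frac{bLt}{pq}.
\]
Consequently $F'=(1-E)B'$. As $p$ increases, $y$ and $q$ do not increase, while $t$ increases. So $E$ is nonincreasing in $p$. Both $F$ and $B$ tend to zero as $p\to1$, and hence
\[
F(p)=\int_p^1\bigl(1-E(s)\bigr)|B'(s)|\,ds\ge\bigl(1-E(p)\bigr)B(p).
\]
It follows that $(F/B)'=(B'/B)(1-E-F/B)\ge0$.
\end{proof}

\begin{lemma}\label{lem:moves}
Suppose $m\ge1$. Then $F/B$ does not increase when $(n,k)$ is replaced by $(n-1,k)$ or by $(n+1,k+1)$.
\end{lemma}

\begin{proof}
Mark the new values with a star, and let $\delta=L^*-L$. In both cases we show that $B^*>B$ and
\begin{equation}\label{eq:incr}
\frac{F^*-F}{B^*-B}\le1-E.
\end{equation}
The number $F^*/B^*$ is a weighted mean of this quotient and $F/B$, so the conclusion then follows from Lemma~\ref{lem:p}.

For $(n-1,k)$ we have $B^*-B=pb^*$, $b=nqb^*/m$, and $Q^*(x)=Q(x)-p(x-1)$. The equation $Q^*(L+\delta)=0$ reads $\delta(y+q+t)+\delta^2=py$. By Eq.~\eqref{eq:ids}, $nqL/m=L-p+py/t$. Hence
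\[
\frac{F^*-F}{B^*-B}=1+\frac\delta p-\frac yt\le1+\frac{y}{y+q+t}-\frac yt=1-\frac{y(y+q)}{t(y+q+t)}\le1-E.
\]

For $(n+1,k+1)$ we have $B^*-B=mpb/(k+1)$, $b^*=(n+1)pb/(k+1)$, and $Q^*(x)=Q(x)-qx$. Now $\delta(y+p+t)+\delta^2=qL$. By Eq.~\eqref{eq:ids},
\begin{align*}
\frac{F^*-F}{B^*-B}&=\frac{(n+1)p(L+\delta)-(k+1)L}{mp}=1-\frac{y+q}t\Bigl[1-\frac{(t+p)\delta}{qL}\Bigr]\\
&\le1-\frac{y(y+q)}{t(y+p+t)}\le1-E.
\end{align*}
This proves Eq.~\eqref{eq:incr} in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
Lemma~\ref{lem:p} gives the monotonicity in $p$ for $k<n$. For $k=n$ we have $F/B=p^k(1+kq)$, whose derivative $k(k+1)p^{k-1}q$ is nonnegative. The first replacement in Lemma~\ref{lem:moves} gives the monotonicity in $n$. The two steps $(n,k)\to(n+1,k+1)\to(n,k+1)$ give the monotonicity in $k$.

For the constants we use Lemmas~6.2 and 6.3 of Ref.~\cite{ZLH}. For integers $1\le j\le n-1$ and $p=j/n$, they state that $B/F<\sqrt{\pi/2}$ when $k=j-1$, and that $B/F<180451625/143327232$ when $k=j$. If $k=0$, then $B/F=1$. If $1\le k\le pn$, lower $p$ to $k/n$. If $k\le pn-1$, lower $p$ to $(k+1)/n$. Neither change decreases $B/F$, so both bounds follow.
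\end{proof}

\section{Conclusion}\label{sec:conclusion}

For independent Bernoulli sums, the probability of any convex set is determined to $\ell$ bits of relative accuracy by windows of length $O(\ell+d)$ around at most $2^d$ points. For polyhedra with fixed integer normals, three point probabilities along each circuit already determine it within a constant factor. Multinomial tails with a fixed matrix therefore have bounds that satisfy (C1) and (C2) with any prescribed ratio above $1$, and (C3) at all regular thresholds. For the binomial distribution, the conjectured monotonicity and the conjectured constants of Ref.~\cite{ZLH} hold.

The constants in our operation counts are large and grow quickly with the dimension, so we make no claim of practical efficiency. It would be useful to find the best rate in Theorem~\ref{thm:local}, and to extend it to the transition counts of a finite Markov chain, whose probabilities lack the product form used here.

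\appendix

\section{Proof of Lemma~\ref{lem:sum}}

We eliminate one variable at a time, as in Ref.~\cite{Pugh}. The case $d=0$ is trivial. Let $N$ be a positive common multiple of the nonzero entries in the last column of $A'$. Split the sum according to the residues of $u_1,\dots,u_{d-1}$ modulo $N$, and write $u_i=Nu_i'+c_i$ for $i<d$.

After rounding its constant term, each constraint that involves $u_d$ becomes $u_d\ge\alpha(u')$ or $u_d\le\beta(u')$. Here $\alpha$ and $\beta$ are integer affine forms whose linear parts depend only on $A'$. Both types occur because the polyhedron is bounded. Split again according to the first lower form $\alpha$ that is maximal and the first upper form $\beta$ that is minimal, and impose $\alpha\le\beta$. This yields a bounded number of disjoint pieces. Each is the set of integer points of a bounded polyhedron in $\bbR^{d-1}$ whose normals depend only on $A'$.

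There is a polynomial $\tilde P$ of degree at most $D+1$ with
\[
z_d\tilde P(u',t+1)-\tilde P(u',t)=P(Nu'+c,t).
\]
It is found by solving a triangular linear system, treating the cases $z_d=1$ and $z_d\ne1$ separately. The sum over $u_d$ then telescopes to
\[
z_d^{\beta(u')+1}\tilde P\bigl(u',\beta(u')+1\bigr)-z_d^{\alpha(u')}\tilde P\bigl(u',\alpha(u')\bigr).
\]
Each of these two terms is an exponential times a polynomial in $d-1$ variables. Their coefficients take a number of operations polynomial in $D$, since powers are evaluated with $\exp$ and $\ln$. All new right sides have size $O(\|s\|+1)$. Induction on $d$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:asym}}\label{app:asym}

\textbf{Step 1:} Regular pairs. The conditions defining regularity are the Karush--Kuhn--Tucker conditions for minimizing $D(y\|p)$ over probability vectors with $Ay\le f$, with multipliers $-\ln z_j>0$. So $y$ is unique, $J$ is its set of active rows, and $z$ is unique by linear independence. The conditions are semialgebraic. For fixed $J$, the map $\ln z\mapsto A_Jy$ has the invertible Jacobian $\Sigma$. Openness and continuity follow from the implicit function theorem.

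We also verify the claim made after Eq.~\eqref{eq:regular}. The feasible vectors $f$ form a convex set, whose boundary is null. For interior $f$ the minimizer $y$ is strictly positive and has multipliers $-\ln z_j\ge0$. If the active rows and $(1,\dots,1)$ are dependent, then $f$ lies on one of finitely many hyperplanes. If an active row $j$ has $z_j=1$, then $y$ remains the minimizer when that row is deleted, so $f_j=A_jy$ is a function of the other coordinates of $f$. Both exceptional sets are null.

\textbf{Step 2:} Change of measure. Let $s=|J|\le d-1$, and let $\Pr_y$ and $\mathbb E_y$ refer to the multinomial law with cell probabilities $y$. By the definition of $y$,
\begin{equation}\label{eq:tilt}
M_{n,k}(p)=\rme^{-nD(y\|p)}\,\mathbb E_y\bigl[z^{k_J-A_JX}\,\mathbf 1\{AX\le k\}\bigr].
\end{equation}
Below, $c$ and $C$ are positive constants that depend only on $A$. On the event $A_JX\le k_J$ we have $k_J-A_JX\in\mathcal J$, so $z^{k_J-A_JX}\le\Psi$. By Hoeffding's inequality, dropping the rows outside $J$ changes the expectation by at most
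\begin{equation}\label{eq:inactive}
C\Psi\rme^{-cn\kappa^2}\le C\Psi\kappa^{-s-1}n^{-(s+1)/2}.
\end{equation}
This proves the estimate when $s=0$, so let $s\ge1$.

\textbf{Step 3:} A local limit estimate. Let $\chi$ be the characteristic function of one centered step of $A_JX$ under $\Pr_y$. Let $\mathcal D$ be the Voronoi cell of $2\pi\caL^*$, where $\caL^*$ is the dual lattice. For $j\in\mathcal J$,
\begin{equation}\label{eq:fourier}
\Pr\nolimits_y\{A_JX=k_J-j\}=\frac h{(2\pi)^s}\int_{\mathcal D}\chi(t)^n\rme^{\mathrm it\cdot j}\,dt.
\end{equation}
On $\mathcal D$, the function $\sum_{i,i'}[1-\cos t\cdot(a_i-a_{i'})]$ vanishes only at $t=0$, where its Hessian is positive definite. Therefore
\[
|\chi(t)|^2=1-\sum_{i,i'}y_iy_{i'}\bigl[1-\cos t\cdot(a_i-a_{i'})\bigr]\le\rme^{-c\kappa^2|t|^2}\qquad(t\in\mathcal D).
\]
Likewise $t\cdot\Sigma t\ge c\kappa^2|t|^2$ on $\bbR^s$. Taylor's formula gives $|\chi(t)-\rme^{-t\cdot\Sigma t/2}|\le C|t|^3$ on $\mathcal D$. Extend the integrand in Eq.~\eqref{eq:fourier} by zero outside $\mathcal D$. On all of $\bbR^s$ it then differs from $\rme^{-nt\cdot\Sigma t/2}$ by at most
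\[
C\bigl[n|t|^3+(1+|j|)|t|\bigr]\rme^{-cn\kappa^2|t|^2}.
\]
Integration yields
\[
\Bigl|\Pr\nolimits_y\{A_JX=k_J-j\}-\frac h{\sqrt{\det(2\pi n\Sigma)}}\Bigr|\le C(1+|j|)\,\kappa^{-s-3}n^{-(s+1)/2}.
\]

The set $\mathcal J$ is a disjoint union of translates of $h\bbN_0^J$ by points of $[0,h)^J$. Hence $\sum_{j\in\mathcal J}(1+|j|)z^j\le C\kappa^{-1}\Psi$. Multiply the last display by $z^j$, sum over $\mathcal J$, and use Eq.~\eqref{eq:inactive}. The expectation in Eq.~\eqref{eq:tilt} then differs from $h\Psi/\sqrt{\det(2\pi n\Sigma)}$ by at most $C\Psi\kappa^{-s-4}n^{-(s+1)/2}$. Since $\det\Sigma\le C$ and $s+4\le d+3$, the lemma follows. \qed

\end{document}
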